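# Convex Lagrangean multipliers for total weighted completion time on identical parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lower bound obtained by Lagrangean relaxation of the machine capacity constraints when jobs with integer processing times are scheduled on identical parallel machines to minimize total weighted completion time. Among multipliers that are convex in time, the best can be found in polynomial time. For any number of machines, the optimal value is at most $8-4\sqrt3\approx1.0718$ times the resulting bound, and no smaller constant holds for convex multipliers. The upper bound on the integrality gap of the time-indexed formulation is thereby reduced from $(\sqrt2+1)/2\approx1.2071$ to $8-4\sqrt3$. We also give a noniterative method which, in $O(n\log n)$ arithmetic operations for $n$ jobs, finds a schedule and a lower bound whose ratio is at most $4-2\sqrt2\approx1.1716$.

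## 1. Introduction

We are given $n$ jobs and $m$ identical machines. Job $i$ has a positive integer *processing time* $p_i$ and a positive rational *weight* $w_i$. A schedule gives each job a machine and a *start time* $S_i\ge0$, and the job then has sole use of that machine until its *completion time* $C_i=S_i+p_i$. We write $\mathrm{WC}^*$ for the smallest possible value of $\sum_i w_iC_i$. The problem is trivial for $n\le m$, so we assume that $n>m$.

Smith [13] solves the single machine problem by ordering the jobs by nondecreasing $p_i/w_i$ (SWPT order), while Bruno et al. [3] prove NP-hardness for two machines. Eastman et al. [5] derive a lower bound which lies within $\frac{m-1}{2m}\sum_i w_ip_i$ of $\mathrm{WC}^*$, and Webster [14] gives bounds that dominate theirs. Kawaguchi and Kyan [9] show that list scheduling in SWPT order has worst-case ratio $(\sqrt2+1)/2$. Skutella and Woeginger [12] give a polynomial approximation scheme.

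Our concern is the strength of the relaxations on which exact algorithms rely. Belouadah and Potts [2] relax the capacity constraint of each unit time interval and construct multipliers $\lambda^*$ from the SWPT schedule. Their bound $L(\lambda^*)$ takes $O(n^2+\log n\sum_i\log p_i)$ time. If the jobs are numbered in SWPT order and the last is a dummy of zero weight, it lies within $\sum_{i>m}w_i(p_i-1)$ of $\mathrm{WC}^*$. With the best multipliers, this relaxation has the value of the time-indexed linear program, whose size is pseudopolynomial. Chan et al. [4] bound the integrality gap of that program, and of the set-partitioning program, by $(\sqrt2+1)/2$. We know of no smaller published constant. Recently, von Aspern et al. [1] obtain the same constant for a polynomially solvable linear program in completion time variables, whose gap they show to be at least $9/8$.

We consider the largest Lagrangean bound $\mathrm{LC}$ given by multipliers that form a convex sequence. This class contains $\lambda^*$. We show that $\mathrm{LC}$ is computable in polynomial time, and our main result (Theorem 9) is that

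$$\mathrm{WC}^*\le(8-4\sqrt3)\,\mathrm{LC}\qquad\text{and}\qquad \mathrm{WC}^*-\mathrm{LC}\le\frac18\sum_{i=1}^n w_ip_i .$$

The first constant is the exact worst-case ratio of $\mathrm{LC}$, taken over all $m$.

Section 2 introduces a continuous relaxation and establishes the structure of its optimal solutions. In Section 3, we define, compute and analyze the lower bound, and give a small example. Section 4 presents the noniterative method, and Section 5 closes with some remarks.

## 2. Properties of an optimal relaxed schedule

Let $x^+=\max\{x,0\}$, let $P=\sum_ip_i$, and let

$$D=\left\lfloor P/m+(m-1)\max_i p_i/m\right\rfloor .$$

Then $D\ge P/m$, and an optimal schedule completes all jobs by time $D$ [2].

For real start times $s=(s_1,\dots,s_n)\ge0$, let $N(t)$ be the number of jobs $i$ with $s_i\le t<s_i+p_i$. For $T\ge0$, let

$$u_i(T)=\min\{p_i,(T-s_i)^+\}$$

be the amount of job $i$ that lies before $T$, and define

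$$G(T)=\int_0^T(T-t)(N(t)-m)\,dt=\sum_{i=1}^n\int_{s_i}^{s_i+p_i}(T-t)^+dt-\frac{mT^2}{2}. \tag{1}$$

We call $s$ a *relaxed schedule* if $G(T)\le0$ for all $T\ge0$. The start times of any schedule have this property. Let $Z$ be the minimum of $\sum_iw_i(s_i+p_i)$ over relaxed schedules.

Since $\partial G(T)/\partial s_i=-u_i(T)$ is nondecreasing in $s_i$, each $G(T)$ is a convex function of $s$. The optimal relaxed schedules therefore form a nonempty compact convex set. We fix an extreme point $s$ of this set, and call a time $T$ *tight* if $G(T)=0$.

**Theorem 1.** *If $T$ is tight, then*

$$\sum_{i=1}^n u_i(T)=mT,\qquad \sum_{i=1}^n u_i(T)\left(s_i+\frac{u_i(T)}2\right)=\frac{mT^2}{2}. \tag{2}$$

**Proof.** The case $T=0$ is trivial. A positive tight time maximizes $G$, so $G'(T)=\int_0^T(N(t)-m)\,dt=0$. Together with $G(T)=0$, this gives $\int_0^Tt(N(t)-m)\,dt=0$. These are the two identities. □

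In particular, no tight time exceeds $P/m$. We next express the weights in terms of tight times.

**Theorem 2.** *There are finitely many positive tight times $T$, with numbers $\mu_T\ge0$, such that $w_i\ge\sum_T\mu_Tu_i(T)$ for each job $i$, with equality if $s_i>0$.*

**Proof.** Consider any vector of start times. For $0<T\le1$, the inequalities $p_i\ge1$ give

$$2G(T)/T^2=\sum_i\big((1-s_i/T)^+\big)^2-m,$$

which is nondecreasing in $T$. For $T\ge D$, we have $G'(T)\le P-mT\le0$. Thus, the constraints on a relaxed schedule amount to the single constraint $g(s)\le0$, where $g(s)=\max_{1\le T\le D}G(T)$.

The function $g$ is finite and convex, and $g(D,\dots,D)<0$. By the Karush–Kuhn–Tucker theorem, there are $\nu\ge0$ and a subgradient $\gamma$ of $g$ at $s$ such that $\nu g(s)=0$ and $w_i+\nu\gamma_i\ge0$, with equality if $s_i>0$. The range of $T$ is compact, and $G(T)$ and its gradient are continuous in $(T,s)$. Hence, every subgradient of $g$ is a finite convex combination of the gradients $-(u_1(T),\dots,u_n(T))$ at maximizing times $T$. (For both facts, see [8, Chapters VI and VII].) If $\nu>0$, these times are tight, and the result follows. If $\nu=0$, no times are needed. □

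Since $G$ is piecewise quadratic in $T$, the tight times form finitely many disjoint closed intervals, some of which may be points. Let $0=b_0<b_1<\dots<b_K$ consist of the endpoints of these intervals, the times of Theorem 2, and those of the times $s_i$ and $s_i+p_i$ that are tight. Using zero coefficients where necessary, we have

$$w_i\ge\sum_{k=1}^K\mu_ku_i(b_k),\quad\text{with equality if }s_i>0. \tag{3}$$

At most $m$ jobs have $s_i=0$, since otherwise $G(T)>0$ for small $T>0$. As $n>m$ and all weights are positive, (3) shows that $K\ge1$ and that $s_i<b_K$ for every job $i$.

We call $[b_{k-1},b_k]$ *block* $k$. A job $i$ which meets the interior of a block $[a,b]$ is

- a *through* job if $s_i\le a$ and $s_i+p_i\ge b$;
- an *ending* job if $s_i\le a$ and $s_i+p_i<b$;
- a *starting* job if $s_i>a$ and $s_i+p_i\ge b$;
- an *inner* job if $s_i>a$ and $s_i+p_i<b$.

A block is *trivial* if it has $m$ through jobs and no other jobs.

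**Theorem 3.** *A nontrivial block has $m-r$ through jobs for some $r\ge1$, at most $r-1$ ending jobs, at most $r-1$ starting jobs, and at most one inner job.*

**Proof.** If $G$ vanishes on the block $[a,b]$, then $N(t)=m$ on $(a,b)$. By the choice of $b_0,\dots,b_K$, no job starts or ends there, so the block is trivial. Otherwise, $G<0$ on $(a,b)$. Since $G$ and $G'$ vanish at $a$ and $b$, and $G''=N-m$, we have $N(t)\le m-1$ immediately after $a$ and immediately before $b$. This proves the claims about through, ending and starting jobs.

Suppose that $h$ and $i$ are distinct inner jobs. Choose $[a',b']\subset(a,b)$ whose interior contains both jobs. Add $\varepsilon/p_h$ to $s_h$ and subtract $\varepsilon/p_i$ from $s_i$, where $|\varepsilon|$ is small. For $T\le a'$, neither job contributes to (1). For $T\ge b'$, their contribution depends on their start times only through $p_hs_h+p_is_i$, which is unchanged. On $[a',b']$, the function $G$ remains negative by compactness. Both signs of $\varepsilon$ thus give relaxed schedules, and both are optimal because the objective is linear. This contradicts the choice of $s$ as an extreme point. □

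## 3. The proposed lower bound

### 3.1. Lagrangean relaxation

For multipliers $\lambda=(\lambda_1,\dots,\lambda_D)\ge0$, the lower bound of [2] is

$$L(\lambda)=\sum_{i=1}^n\ \min_{C_i\in\{p_i,\dots,D\}}\left\{w_iC_i+\sum_{t=C_i-p_i+1}^{C_i}\lambda_t\right\}-m\sum_{t=1}^D\lambda_t. \tag{4}$$

Substituting the completion times of an optimal schedule shows that $L(\lambda)\le\mathrm{WC}^*$.

Put $\lambda_{D+1}=\lambda_{D+2}=0$. We call $\lambda$ *convex* if $\lambda_t-2\lambda_{t+1}+\lambda_{t+2}\ge0$ for $t=1,\dots,D$. Such multipliers are nonnegative and nonincreasing. Our bound is

$$\mathrm{LC}=\max\{L(\lambda):\lambda\text{ is convex}\},$$

where the maximum is attained by Theorem 5 below. The multipliers $\lambda^*$ of [2] fall to zero at rates $w_i/p_i$ taken in SWPT order. They are therefore convex, and $\mathrm{LC}\ge L(\lambda^*)$.

For any finitely many $T_k\in(0,D]$ and $\mu_k\ge0$, the multipliers

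$$\lambda_t=\sum_k\mu_k\int_{t-1}^t(T_k-x)^+dx \tag{5}$$

are convex. Allowing all real start times $x\ge0$ in (4) gives

$$L(\lambda)\ge\sum_{i=1}^n\min_{x\ge0}\left\{w_i(x+p_i)+\sum_k\mu_k\int_x^{x+p_i}(T_k-t)^+dt\right\}-\frac m2\sum_k\mu_kT_k^2. \tag{6}$$

**Theorem 4.** $\mathrm{LC}\ge Z$.

**Proof.** Use $T_k=b_k$ and the coefficients of (3). The expression in braces in (6) is convex in $x$, and its derivative at $s_i$ is $w_i-\sum_k\mu_ku_i(b_k)$. By (3), it is minimized at $x=s_i$. The right-hand side of (6) is therefore $Z+\sum_k\mu_kG(b_k)=Z$. □

### 3.2. Determination of the multipliers

Convex multipliers are exactly those of the form

$$\lambda_t=\sum_{T=1}^D\nu_T(T+1-t)^+,\qquad \nu_1,\dots,\nu_D\ge0. \tag{7}$$

We specify them by listing the nonzero $\nu_T$.

We use a result of Grötschel et al. [7, Theorem 6.4.9 and Lemma 6.5.15]. Suppose that a nonempty polytope in $\mathbb R^n$ is defined by inequalities of polynomial encoding length, and that a violated defining inequality can be found in polynomial time whenever one exists. Then a linear program over the polytope can be solved in polynomial time. Within that time, one can also find an optimal dual solution which uses at most $n$ of the inequalities found.

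**Theorem 5.** *The bound $\mathrm{LC}$, together with convex multipliers that attain it and have at most $n$ nonzero coefficients in (7), can be computed in time polynomial in the binary length of the input.*

**Proof.** For real $C\in[p_i,D]$, let

$$h_{iT}(C)=\int_{C-p_i}^C(T+1-\lceil x\rceil)^+dx .$$

Between consecutive integers $z$ and $z+1$, this function is linear with slope $-\min\{p_i,(T+p_i-z)^+\}$. It is therefore convex. Consider the problem of minimizing $\sum_iw_iC_i$ subject to $p_i\le C_i\le D$ and

$$\sum_{i=1}^nh_{iT}(C_i)\le mT(T+1)/2\qquad(T=1,\dots,D). \tag{8}$$

An optimal schedule is feasible for this problem. Each constraint (8) is equivalent to the linear inequalities obtained by selecting one linear piece of each $h_{iT}$, and these have polynomial encoding length.

Let a rational vector $C$ satisfy the bounds $p_i\le C_i\le D$. For integer $z$, the value $h_{iT}(z)$ is a polynomial of degree at most two in $T$ on each of the ranges $T\le z-p_i$, $z-p_i\le T\le z$ and $T\ge z$. Also, $h_{iT}(C_i)$ is a convex combination of $h_{iT}(\lfloor C_i\rfloor)$ and $h_{iT}(\lceil C_i\rceil)$ whose coefficients do not depend on $T$. Thus, $\{1,\dots,D\}$ splits into $O(n)$ ranges on which the violation of (8) has degree at most two in $T$. Maximizing over the integers of each range finds a violated constraint, if there is one. The pieces that are active at $C$ then give a violated linear inequality.

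We can therefore find the optimal value $Z'$ and an optimal dual solution in polynomial time. For any multipliers (7),

$$L(\lambda)=\min_{p_i\le C_i\le D}\left\{\sum_iw_iC_i+\sum_T\nu_T\Big(\sum_ih_{iT}(C_i)-mT(T+1)/2\Big)\right\},$$

because the minimum is attained at integers. Hence, $L(\lambda)\le Z'$. Now let $\nu_T$ be the sum of the dual values of the inequalities that arise from constraint $T$. Each $h_{iT}$ is at least as large as any of its linear pieces, so linear programming duality gives $L(\lambda)\ge Z'$ for this choice. □

### 3.3. Construction of schedules

To analyze the bound, we convert the relaxed schedule $s$ into a feasible schedule.

Consider a block $[a,b]$ of length $\ell=b-a$. We give it $m$ *entries*: one for each through or ending job, and dummies for the rest. We also give it $m$ *exits*: one for each through or starting job, and dummies for the rest. For $k<K$, a job with $s_i<b_k<s_i+p_i$ has an exit in block $k$ and an entry in block $k+1$, and we *link* the two. The other exits of block $k$ are linked to the other entries of block $k+1$ by an arbitrary fixed bijection.

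In a nontrivial block, the $r$ entries and $r$ exits that do not belong to through jobs are called *open*. For an open entry $e$ and an open exit $f$, define

$$x_e=\begin{cases}s_i+p_i-a,&\text{if $e$ belongs to job }i,\\0,&\text{if $e$ is a dummy,}\end{cases}\qquad y_f=\begin{cases}s_i-a,&\text{if $f$ belongs to job }i,\\ \ell,&\text{if $f$ is a dummy.}\end{cases}$$

Suppose that the block has an inner job $i$. By Theorem 3, we can fix a dummy entry $e^*$ and a dummy exit $f^*$. The block then has two *versions*.

- In version 1, job $i$ is given to $e^*$, and $x_{e^*}$ becomes $p_i$.
- In version 2, job $i$ is given to $f^*$, and $y_{f^*}$ becomes $\ell-p_i$.

We give these versions probabilities $\theta$ and $1-\theta$, where

$$(1-\theta)(\ell-p_i)=s_i-a. \tag{9}$$

If there is no inner job, the two versions coincide.

A *plan* selects, for each nontrivial block, a version and a bijection from open entries to open exits. In every block, the entry of a through job is matched to its exit. The matchings and links form $m$ disjoint paths, and each job occupies consecutive places on exactly one path. Machine $j$ processes the jobs of path $j$ in order, from time zero and without idle time. Its *offset* after block $k$ is

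$$\delta_{jk}=\sum_{i\text{ on machine }j}u_i(b_k)-b_k .$$

A through job leaves the offset unchanged. Passing from an open entry $e$ to an open exit $f$ adds $x_e+(\ell-y_f)-\ell=x_e-y_f$ to it.

The next result writes the cost in terms of squared machine loads, as in the classical analyses [5, 9].

**Theorem 6.** *The schedule defined by any plan has total weighted completion time*

$$\mathrm{WC}=Z+\frac12\sum_{k=1}^K\mu_k\sum_{j=1}^m\delta_{jk}^2 .$$

**Proof.** A job with $s_i=0$ has an entry in block 1, so its actual start time is $S_i=0$. Hence, (3) gives

$$\mathrm{WC}-Z=\sum_iw_i(S_i-s_i)=\sum_k\mu_k\sum_iu_i(b_k)(S_i-s_i).$$

Fix $k$ and write $u_i=u_i(b_k)$. On machine $j$, the jobs with $u_i>0$ form an initial part of the sequence. A job with $0<u_i<p_i$ has an exit in block $k$, so it is the last of them. The intervals $[S_i,S_i+u_i)$ of these jobs therefore partition $[0,b_k+\delta_{jk})$. Since $\sum_j\delta_{jk}=0$ by (2),

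$$\sum_iu_i\left(S_i+\frac{u_i}2\right)=\frac12\sum_j(b_k+\delta_{jk})^2=\frac{mb_k^2}2+\frac12\sum_j\delta_{jk}^2 .$$

Subtracting the second identity of (2) completes the proof. □

### 3.4. Control of the offsets

We first study a single random path through the blocks. We then show that some plan is at least as good as $m$ such paths.

Fix a nontrivial block. Draw a version with the probabilities above, draw an open entry $I$ uniformly, and let $X=x_I$. In a separate experiment, draw a version and a uniform open exit $J$, and let $Y=y_J$.

Measure time from $a$. By Theorem 1 at $a$ and at $b$, the parts of the ending, starting and inner jobs within the block have total length $r\ell$ and total first moment $r\ell^2/2$. These parts are the intervals $[0,x_e]$ and $[y_f,\ell]$, except that any inner job has been moved to one end of the block. By (9), its expected position is unchanged. It follows that

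$$\mathbb EX=\mathbb EY,\qquad \mathbb EX^2=\mathbb EY^2 .$$

Let $\xi$ be the common mean and $v$ the common variance. Since $0\le X<\ell$ and $0<Y\le\ell$, we have $0<\xi<\ell$. Put

$$M=\xi(\ell-\xi)\le\ell^2/4,\qquad \alpha=v/M .$$

The inequality $\mathbb EX^2\le\ell\xi$ shows that $0\le\alpha\le1$. If this is block $k$, then $Q_k=\sum_i(u_i(b_k)-u_i(b_{k-1}))^2$ satisfies

$$Q_k=(m-r)\ell^2+r\,\mathbb E\big(X^2+(\ell-Y)^2\big)=m\ell^2-2rM(1-\alpha). \tag{10}$$

We define $Q_k$ by the same sum for a trivial block.

We couple $(I,X)$ and $(J,Y)$ by multiplying their product distribution by

$$1+\frac{(X-\xi)(Y-\xi)}M=\frac1\ell\left(\frac{XY}\xi+\frac{(\ell-X)(\ell-Y)}{\ell-\xi}\right). \tag{11}$$

This is a coupling of Sarmanov type [10]. The right-hand side of (11) shows that the factor is nonnegative, and the left-hand side shows that both marginals are preserved. Moreover,

$$\mathbb E(Y-\xi\mid I,X)=\alpha(X-\xi),\quad \mathbb E(X-\xi\mid J,Y)=\alpha(Y-\xi),\quad \mathbb E(X-Y)^2=2v(1-\alpha). \tag{12}$$

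The random path begins at a uniform entry of block 1, with offset $\Delta_0=0$. From the entry of a through job in block $k$, it moves to that job's exit, and $\Delta_k=\Delta_{k-1}$. From an open entry $e$, it draws $(X,J,Y)$ afresh from the coupling conditioned on $I=e$. It then moves to exit $J$, and $\Delta_k=\Delta_{k-1}+X-Y$. Between blocks, it follows the links. By induction, its entry and its exit in each block are uniformly distributed.

Let $c=7-4\sqrt3$, so that $(1+c)^2=16c$, and let $U_k=\sum_iu_i(b_k)^2$.

**Theorem 7.** *For $k=1,\dots,K$,*

$$m\,\mathbb E\Delta_k^2\le c\,(mb_k^2+U_k)\qquad\text{and}\qquad m\,\mathbb E\Delta_k^2\le U_k/4 .$$

**Proof.** Both parts use the inequality $Q_1+\dots+Q_k\le U_k$.

Let block $k$ be $[a,b]$, and put $d=\Delta_k-\Delta_{k-1}$. For a trivial block, $d=0$. Otherwise, (12) gives

$$\mathbb Ed^2=\frac rm\,2M\alpha(1-\alpha)\le\frac{\ell^2}8 .$$

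Applying Minkowski's inequality over the earlier blocks, we obtain $\mathbb E\Delta_{k-1}^2\le a^2/8$.

Given the entry, $d$ is independent of $\Delta_{k-1}$. Its conditional mean is zero at the entry of a through job, and is $(1-\alpha)\mathbb E(X-\xi\mid I)$ at an open entry. The second moment of this conditional mean is at most $M\alpha(1-\alpha)^2\le\ell^2/27$. By the Cauchy–Schwarz inequality,

$$\mathbb E(\Delta_{k-1}d)\le a\ell/\sqrt{216}\le c\,a\ell, \tag{13}$$

since $1/\sqrt{216}<0.07<c$. Next, $(1-\alpha)(\alpha+c)\le(1+c)^2/4=4c$, so (10) gives

$$m\,\mathbb Ed^2-cQ_k=2rM(1-\alpha)(\alpha+c)-cm\ell^2\le cm\ell^2. \tag{14}$$

From (13) and (14),

$$m\,\mathbb E\Delta_k^2-m\,\mathbb E\Delta_{k-1}^2\le c\big(m(b^2-a^2)+Q_k\big).$$

This also holds for trivial blocks, and summation proves the first inequality.

For the second, let $\bar\Delta_k$ be the conditional mean of $\Delta_k$ given the exit from block $k$. Put

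$$\Phi_k=m\big(\mathbb E\Delta_k^2+\mathbb E\bar\Delta_k^2\big),\qquad\Phi_0=0 .$$

It suffices to show that $\Phi_k-\Phi_{k-1}\le Q_k/4$. Through jobs contribute nothing to this difference. We may therefore assume that the block is nontrivial, and condition on the entry being open, which has probability $r/m$.

Let $\Gamma=\mathbb E(\Delta_{k-1}\mid I)$. Write $\operatorname{Cov}(\Gamma,X)=\tau v$, taking $\tau=0$ if $v=0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Gamma^2\ge(\mathbb E\Gamma)^2+\tau^2v .$$

By (11) and (12),

$$\mathbb E\Delta_k^2-\mathbb E\Delta_{k-1}^2=2v(1-\alpha)(1+\tau),$$

$$\mathbb E(\Delta_k\mid J,Y)=\mathbb E\Gamma-(1-\alpha-\alpha\tau)(Y-\xi).$$

Jensen's inequality then gives $\mathbb E\bar\Delta_k^2\le(\mathbb E\Gamma)^2+(1-\alpha-\alpha\tau)^2v$. Setting $z=1+\tau$, we obtain

$$\begin{aligned}\Phi_k-\Phi_{k-1}&\le rv\big(2(1-\alpha)z+(1-\alpha z)^2-(z-1)^2\big)\\&=rv(1-\alpha)\big(4z-(1+\alpha)z^2\big)\ \le\ \frac{4rM\alpha(1-\alpha)}{1+\alpha}.\end{aligned}$$

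Finally, $(1-\alpha)(1+9\alpha)=2(1+\alpha)-(1-3\alpha)^2$. Using (10), we conclude that

$$4(\Phi_k-\Phi_{k-1})-Q_k\le2rM\,\frac{(1-\alpha)(1+9\alpha)}{1+\alpha}-m\ell^2\le4rM-m\ell^2\le0 .\qquad\square$$

The random path may take its entry and its exit from different versions of a block, and so use an inner job twice. A plan cannot do this. The next result shows that plans lose nothing on this account. Its proof uses the method of conditional expectations and the classical Hoeffding–Fréchet bound for sorted matchings.

**Theorem 8.** *There is a plan for which*

$$\sum_{k=1}^K\mu_k\sum_{j=1}^m\delta_{jk}^2\le m\sum_{k=1}^K\mu_k\,\mathbb E\Delta_k^2. \tag{15}$$

**Proof.** Let $V_k(f,\delta)$ be the expected value of $\sum_{l\ge k}\mu_l\Delta_l^2$ when the random path is restarted at exit $f$ of block $k$ with offset $\delta$. The later increments do not depend on $\delta$, so

$$V_k(f,\delta)=\bar\mu\delta^2+2g_f\delta+g'_f,\qquad \bar\mu=\sum_{l\ge k}\mu_l\ge0,$$

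for some constants $g_f$ and $g'_f$.

We fix the plan one block at a time. At each stage, consider the expected value of the left-hand side of (15) when each machine continues as a random path through the blocks not yet fixed. Initially, this is the right-hand side of (15). We show that it need never increase.

Through jobs do not change it. Suppose that block $k$ is next and is nontrivial, and let $\delta_e$ be the offset of the machine at open entry $e$. We require a version and a bijection $\pi$ such that

$$\sum_{e\text{ open}}V_k\big(\pi(e),\delta_e+x_e-y_{\pi(e)}\big)\le r\,\mathbb EV_k(J,\delta_I+X-Y). \tag{16}$$

Put $\rho_e=\delta_e+x_e$ and $\sigma_f=\bar\mu y_f-g_f$. Then

$$V_k(f,\rho_e-y_f)=\bar\mu\rho_e^2-2\rho_e\sigma_f+(\bar\mu y_f^2-2g_fy_f+g'_f).$$

In each version, let $\pi$ match the numbers $\rho_e$ and $\sigma_f$ in sorted order. We prove that (16) holds on average over the two versions.

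The first and last terms above each involve only an entry or only an exit, so they contribute equally to both sides. It remains to show that the average of $\sum_e\rho_e\sigma_{\pi(e)}$ is at least $r\,\mathbb E(\rho\sigma)$, where $\rho=\delta_I+X$ and $\sigma=\bar\mu Y-g_J$. Adding a constant to all $\rho_e$, or to all $\sigma_f$, changes these two quantities equally. We may thus assume that all these numbers are nonnegative.

In version $q$, let $\eta_q(z)$ count the open entries with $\rho_e>z$, and let $\zeta_q(z')$ count the open exits with $\sigma_f>z'$. The sorted matching gives

$$\sum_e\rho_e\sigma_{\pi(e)}=\int_0^\infty\!\!\int_0^\infty\min\{\eta_q(z),\zeta_q(z')\}\,dz\,dz'. \tag{17}$$

On the other hand, $\Pr(\rho>z,\sigma>z')$ is at most either marginal probability, so

$$r\,\mathbb E(\rho\sigma)\le\int_0^\infty\!\!\int_0^\infty\min\{\theta\eta_1+(1-\theta)\eta_2,\ \theta\zeta_1+(1-\theta)\zeta_2\}\,dz\,dz'. \tag{18}$$

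If there is an inner job $i$, passing from version 2 to version 1 increases $\rho_{e^*}$ by $p_i$ and $\sigma_{f^*}$ by $\bar\mu p_i$, and changes nothing else. In all cases, therefore, $\eta_1-\eta_2$ and $\zeta_1-\zeta_2$ both lie in $\{0,1\}$. The integers $\eta_1-\zeta_1$ and $\eta_2-\zeta_2$ differ by at most one, so it is impossible for one to be positive and the other negative. The integrand in (18) consequently equals

$$\theta\min\{\eta_1,\zeta_1\}+(1-\theta)\min\{\eta_2,\zeta_2\}.$$

By (17), inequality (16) holds on average, and hence for at least one version. □

### 3.5. Analysis of the lower bound

We can now prove the main result.

**Theorem 9.** *For every instance,*

$$\mathrm{WC}^*\le(8-4\sqrt3)\,\mathrm{LC}\qquad\text{and}\qquad\mathrm{WC}^*-\mathrm{LC}\le\frac18\sum_{i=1}^nw_ip_i .$$

**Proof.** Theorems 6 and 8 give

$$\mathrm{WC}^*-Z\le\frac12\sum_k\mu_k\,m\,\mathbb E\Delta_k^2 .$$

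From (2), (3) and $u_i(b_k)\le p_i$,

$$Z\ge\sum_k\mu_k\sum_iu_i(b_k)\big(s_i+u_i(b_k)\big)=\frac12\sum_k\mu_k(mb_k^2+U_k),\qquad \sum_iw_ip_i\ge\sum_k\mu_kU_k .$$

Theorem 7 now yields $\mathrm{WC}^*-Z\le cZ$ and $\mathrm{WC}^*-Z\le\frac18\sum_iw_ip_i$. Theorem 4 completes the proof. □

The value of the time-indexed linear program is $\max_{\lambda\ge0}L(\lambda)$ (see [6]), so its integrality gap is at most $8-4\sqrt3$. This remains true for any longer time horizon, because (6) allows all start times. A fractional solution of the set-partitioning program gives a time-indexed solution of equal cost with horizon $P$, so the same bound applies to that program.

We next show that the ratio cannot be improved with convex multipliers.

**Theorem 10.** *For integers $1\le k<m$, there is an instance with $m$ machines for which*

$$\frac{\mathrm{WC}^*}{\mathrm{LC}}\ge1+\frac{k(m-k)}{(m+k)(2m+k)} .$$

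*Consequently, the supremum of $\mathrm{WC}^*/\mathrm{LC}$ over all instances is $8-4\sqrt3$. For each fixed $m\ge2$, it is at least $16/15$.*

**Proof.** Take $n=m+k$ jobs with $p_i=2m$ and $w_i=1$. Then $\mathrm{WC}^*=2m(m+2k)$ and $D\ge2n$.

Let $\lambda$ be convex. The sum $\lambda_t+\lambda_{2n+1-t}$ is nonincreasing for $t=1,\dots,n$. The mean of the middle terms $\lambda_{k+1},\dots,\lambda_{k+2m}$ is therefore at most the mean of $\lambda_1,\dots,\lambda_{2n}$, which gives

$$n\sum_{t=k+1}^{k+2m}\lambda_t\le m\sum_{t=1}^D\lambda_t .$$

Substituting $C_i=2m+k$ for every job in (4), we obtain $L(\lambda)\le(m+k)(2m+k)$. This proves the stated inequality.

With $x=k/m$, its right-hand side is $1+x(1-x)/((1+x)(2+x))$. This tends to $8-4\sqrt3$ as $x\to(\sqrt3-1)/2$. It is at least $16/15$ for $1/4\le x\le1/2$, and in particular for $k=\lfloor m/2\rfloor$. □

### 3.6. A numerical example

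Take two machines and three jobs with $p_i=4$ and $w_i=1$. The relaxed schedule $s=(0,1,2)$ has tight times $0$ and $6$, and (3) holds with $\mu_1=1/4$. Thus, $Z=15$. In the only block, job 1 is ending, job 2 is inner and job 3 is starting, so $r=2$ and $\theta=1/2$.

The variable $X$ equals $4$ with probability $3/4$, and $0$ otherwise. Similarly, $Y$ equals $2$ with probability $3/4$, and $6$ otherwise. Hence, $\xi=3$, $v=3$, $\alpha=1/3$ and $\mathbb E\Delta_1^2=4$. Version 1 gives offsets $2$ and $-2$, and Theorem 6 yields

$$\mathrm{WC}=15+\tfrac12\cdot\tfrac14\cdot8=16,$$

which is optimal. Theorem 4 and the proof of Theorem 10 show that $\mathrm{LC}=15$.

## 4. A noniterative method

Theorem 5 relies on the ellipsoid method. We now construct convex multipliers directly, together with a schedule, at the price of a weaker guarantee.

The procedure builds a list from the back by reducing weights, in the manner of the primal-dual algorithm of Mastrolilli et al. [11] for concurrent open shops. Its times $T_k$ are the water levels that also underlie the relaxation of [1].

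**Truncation Heuristic.**

*Step 1.* Set $A=\{1,\dots,n\}$, set $w'_i=w_i$ for all $i$, and set $k=0$.

*Step 2.* Increase $k$ by one and set $A_k=A$. Find $T_k>0$ with $\sum_{i\in A}\min\{p_i,T_k\}=mT_k$. For $i\in A$, let $u_{ik}=\min\{p_i,T_k\}$.

*Step 3.* Choose $h\in A$ to minimize $w'_h/u_{hk}$, and let $\mu_k$ be this minimum. Subtract $\mu_ku_{ik}$ from $w'_i$ for each $i\in A$. Place $h$ in the last vacant position of the list and remove it from $A$. If $|A|>m$, return to Step 2.

*Step 4.* Place the remaining $m$ jobs at the front of the list. In list order, assign each job to a machine of least current load. Let $\mathrm{WC}$ be the cost of this schedule, let $\lambda$ be specified by (5), and set

$$\mathrm{LB}=\sum_{i=1}^nw_ip_i+\frac12\sum_k\mu_k\Big(mT_k^2-\sum_{i\in A_k}u_{ik}^2\Big).$$

Since $|A|>m$ in Step 2, the equation $\sum_{i\in A}\min\{p_i/T,1\}=m$ has a unique positive solution, and this is at most $P/m\le D$.

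**Theorem 11.** *The Truncation Heuristic can be implemented in $O(n\log n)$ arithmetic operations and comparisons, and*

$$\mathrm{LB}\le L(\lambda)\le\mathrm{WC}^*\le\mathrm{WC}\le(4-2\sqrt2)\,\mathrm{LB}.$$

**Proof.** On termination,

$$w_i=w'_i+\sum_{k:\,i\in A_k}\mu_ku_{ik}, \tag{19}$$

where $w'_i\ge0$, and $w'_i=0$ unless job $i$ starts at time zero.

In the expression for job $i$ in (6), discard the nonnegative terms for which $i\notin A_k$. By (19), what remains is nondecreasing in $x$. At $x=0$, it equals

$$w_ip_i+\sum_{k:\,i\in A_k}\mu_k(u_{ik}T_k-u_{ik}^2/2).$$

Summing over the jobs and using $\sum_{i\in A_k}u_{ik}=mT_k$, we obtain $L(\lambda)\ge\mathrm{LB}$.

Now fix $k$. The set $A_k$ is an initial part of the list, and each job $i\in A_k$ starts before $T_k$. Otherwise, other jobs of $A_k$ would fill all machines during $[0,T_k]$, and their values $u_{hk}$ alone would sum to at least $mT_k$. A job of $A_k$ with $p_i>T_k$ is therefore the last job of $A_k$ on its machine.

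Let $H_{jk}$ be the sum of $u_{ik}$ over the jobs of $A_k$ on machine $j$. The intervals $[S_i,S_i+u_{ik})$ of these jobs partition $[0,H_{jk})$, so

$$\sum_{i\in A_k}u_{ik}S_i=\frac12\Big(\sum_jH_{jk}^2-\sum_{i\in A_k}u_{ik}^2\Big).$$

Using (19), $\sum_jH_{jk}=mT_k$ and $u_{ik}\le p_i$, we obtain

$$\mathrm{WC}-\mathrm{LB}=\frac12\sum_k\mu_k\sum_j(H_{jk}-T_k)^2,\qquad \mathrm{LB}\ge\frac12\sum_k\mu_k\Big(mT_k^2+\sum_{i\in A_k}u_{ik}^2\Big).$$

The ratio therefore follows once we show that

$$\sum_j(H_{jk}-T_k)^2\le(3-2\sqrt2)\Big(mT_k^2+\sum_{i\in A_k}u_{ik}^2\Big). \tag{20}$$

Let $\beta=\min_jH_{jk}$. If $\beta=T_k$, the left-hand side vanishes. If $\beta<T_k$, a machine attaining $\beta$ has no job of $A_k$ with $p_i>T_k$, so it completes its jobs of $A_k$ at time $\beta$. By the list scheduling rule, every job of $A_k$ starts by time $\beta$. Hence, $H_{jk}-\beta\le u_{ik}\le T_k$, where $i$ is the last job of $A_k$ on machine $j$.

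Put $z_j=(H_{jk}-\beta)/T_k\in[0,1]$ and $z=\sum_jz_j^2/m$. Then $\sum_{i\in A_k}u_{ik}^2\ge mT_k^2z$ and $\sum_jz_j/m\ge z$. It follows that

$$\frac{\sum_j(H_{jk}-T_k)^2}{mT_k^2}=z-\Big(\frac1m\sum_jz_j\Big)^2\le z-z^2=(3-2\sqrt2)(1+z)-(z+1-\sqrt2)^2,$$

which proves (20).

For the implementation, divide $A$ into *short* and *long* jobs, with all jobs short initially. Let $T$ be the total processing time of the short jobs divided by $m-m'$, where $m'$ is the number of long jobs. In Step 2, while the longest short job has $p_i>T$, declare it long and update $T$. This cannot happen when $m'=m-1$. Neither this operation nor the removal of a job increases $T$, so long jobs always satisfy $p_i>T$. The loop thus ends with $T=T_k$, and each job is declared long at most once.

Maintain the running sums $R=\sum_k\mu_k$ and $R'=\sum_k\mu_kT_k$. A short job has $w'_i/u_{ik}=w_i/p_i-R$. For a long job, $w'_i+R'$ is constant and $u_{ik}=T_k$. Priority queues on $p_i$ and on $w_i/p_i$ for short jobs, and on $w'_i+R'$ for long jobs, therefore support Steps 2 and 3 in $O(n\log n)$ operations overall. Maintaining the sum of $p_i^2$ over short jobs gives $\mathrm{LB}$ in $O(n)$ further operations, and list scheduling takes $O(n\log m)$. The multipliers are returned as the pairs $(T_k,\mu_k)$. □

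Unlike $\mathrm{LC}$, the bound $\mathrm{LB}$ does not dominate $L(\lambda^*)$. For the six-job example of [2], it equals $1169\tfrac23$, whereas $L(\lambda^*)=1198$.

## 5. Concluding remarks

Restricting the multipliers to be convex makes the Lagrangean dual solvable in polynomial time, and the resulting bound has worst-case ratio exactly $8-4\sqrt3$. The schedule of Section 3 serves only to prove this ratio, and we do not claim to construct it in polynomial time. The Truncation Heuristic has the same order of running time as SWPT list scheduling and a smaller worst-case ratio over all $m$. Neither bound has been tested in a branch and bound algorithm.

Two constants remain undetermined. Theorem 10 concerns convex multipliers only, so the integrality gap of the time-indexed program may be smaller than $8-4\sqrt3$. For the additive guarantee, the instances of Theorem 10 with $k/m\to\sqrt2-1$ show that the coefficient $1/8$ cannot be reduced below $3/2-\sqrt2\approx0.0858$.
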